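# Selective inference for multiple pairs of clusters under non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test that compares estimated clusters must account for the fact that the clusters were fitted to the data being tested. Yun and He (2024) give such a test for multiple pairs of $K$-means clusters, assuming independent Gaussian noise with a common variance. We extend their result to noise that need not be Gaussian, identically distributed, or independent. The noise may have any density whose Stein kernel lies within a given relative distance $\eta\le1$ of $\sigma^2I$. This covers strongly log-concave noise and Gaussian noise with arbitrary bounded perturbations. Our p-value controls the selective Type I error in finite samples, uses no randomization, and equals that of Yun and He when $\eta=0$. We also treat data-dependent pairs and unknown variance, and we prove power guarantees. Finally, we show that the Gaussian test can have selective Type I error close to one for any $\eta>0$, and that sub-Gaussian tails alone permit no nontrivial test.

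## 1 Introduction

A clustering algorithm returns groups whether or not the population has any, so it is natural to follow it with a test. Classical tests fail here because the groups were chosen to look different. Selective inference (Fithian et al., 2014) addresses this by controlling the Type I error conditionally on the output of the algorithm.

Let $X=\mu+\varepsilon\in\mathbb R^{n\times q}$, where $\mu$ is an arbitrary unknown matrix and $\varepsilon$ is centered noise. Suppose the rows are divided into clusters $\mathcal C_1,\dots,\mathcal C_K$, and let $\bar\mu_{\mathcal C_k}$ be the average of the rows $\mu_i$ over $i\in\mathcal C_k$. For a set $\mathcal V$ of index pairs, we study
$$H_{0,\mathcal V}:\quad \bar\mu_{\mathcal C_k}=\bar\mu_{\mathcal C_{k'}}\ \text{ for all }(k,k')\in\mathcal V. \tag{1}$$
Gao et al. (2024) and Chen and Witten (2023) treat a single pair, and Yun and He (2024, Theorem 1) treat any $\mathcal V$. Their basic model has independent $\mathcal N(0,\sigma^2)$ noise entries.

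Other works relax the covariance while keeping normality. González-Delgado et al. (2023) allow a known feature covariance and compound symmetric dependence between rows. Under a stronger null hypothesis, Yun and Barber (2023) allow an unknown variance, and Chen and Gao (2026) allow an unknown covariance shared by all rows. Data thinning (Neufeld et al., 2024) and orthogonalization (Dharamshi et al., 2026) apply to non-Gaussian data, but they cluster a randomized version of $X$. In regression, Gaussian selective p-values have asymptotic guarantees under non-Gaussian errors (Tian and Taylor, 2017; Tibshirani et al., 2018).

We know of no published test of (1), even for one pair, that conditions on the clustering of $X$ itself and is valid in finite samples over a nonparametric class of noise distributions. We construct one here.

### 1.1 Noise model

A *Stein kernel* (Stein, 1986; Ledoux et al., 2015) of an integrable random vector $\varepsilon$ is a matrix-valued function $\tau$ such that
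$$\mathbb E[\langle\theta,\varepsilon\rangle h(\varepsilon)]=\mathbb E\langle\tau(\varepsilon)\theta,\nabla h(\varepsilon)\rangle \tag{2}$$
for every vector $\theta$ and every bounded smooth $h$ with bounded gradient. We identify $\mathbb R^{n\times q}$ with $\mathbb R^{nq}$.

Throughout, $\|\cdot\|$ is one of two norms, chosen in advance: $\|z\|_{2,\infty}=\max_i\|z_i\|_2$ or the Frobenius norm $\|z\|_F$. The first gives the more powerful test, and the second allows more dependence. For $\sigma>0$ and $0\le\eta\le1$, let $\mathcal M(\sigma,\eta)$ be the class of distributions that have a density and a Stein kernel $\tau=\sigma^2(I+\Delta)$ with
$$\|\Delta(z)\theta\|_F\le\eta\|\theta\|_F\quad\text{and}\quad\|\Delta(z)\theta\|\le\eta\|\theta\|\qquad\text{for all }z,\theta. \tag{3}$$
By Stein's characterization of the normal distribution, $\mathcal M(\sigma,0)$ is the model of Yun and He. Proposition 1 describes some of the distributions gained when $\eta>0$.

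**Proposition 1.** *Let $\sigma_\pm^2=(1\pm\eta)\sigma^2$. Call a centered random vector with a density admissible if one of the following holds.*

- *(a) It is a centered Gaussian, or a mixture of such, with covariances between $\sigma_-^2I$ and $\sigma_+^2I$.*
- *(b) It equals $\sigma_-G+\xi$, where $\sigma_->0$, $G$ is standard Gaussian, $\xi$ is independent of $G$, $\|\xi\|_2\le R$, and $R^2e^{R^2/(2\sigma_-^2)}\le\sigma_+^2-\sigma_-^2$.*
- *(c) $\eta=1$, and its density satisfies $-\nabla^2\log f\succeq\sigma_+^{-2}I$.*
- *(d) Its coordinates are independent, and each has a density with $\sigma_-^2f(z)\le\int_z^\infty uf(u)\,du\le\sigma_+^2f(z)$.*

*If the rows of $\varepsilon$ are independent and admissible, its distribution is in $\mathcal M(\sigma,\eta)$ for either norm. If $\varepsilon$ is admissible as a vector in $\mathbb R^{nq}$, its distribution is in $\mathcal M(\sigma,\eta)$ for the Frobenius norm.*

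Thus each row may have its own unknown distribution, which may be skewed, multimodal, or uniform. With the Frobenius norm and $\eta=1$, the class contains every nondegenerate centered Gaussian with covariance at most $2\sigma^2I_{nq}$, whatever its dependence structure.

Our contributions are as follows.

- We test (1) with finite-sample selective validity over all of $\mathcal M(\sigma,\eta)$, for pre-specified or data-dependent $\mathcal V$. We give a corresponding test for unknown $\sigma$. At $\eta=0$ these are the four tests of Yun and He.
- We prove power bounds. For known $\sigma$ they hold uniformly in $\eta\in[0,1]$.
- We show that a correction to the Gaussian test is necessary, and that (3) cannot be replaced by a tail condition.

Section 2 reviews the Gaussian test. Sections 3 and 4 treat pre-specified and data-dependent $\mathcal V$, Section 5 treats unknown variance, and Section 6 studies power. Proofs are in the Appendix.

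## 2 Test of Yun and He (2024)

Lloyd's algorithm starts from $K$ rows, whose indices are chosen independently of $X$ and treated as fixed, and runs for $J$ iterations. Let $\mathcal C(X)$ record the assignments at all steps. As in Yun and He, a test is performed only when every step has $K$ nonempty clusters. Let $A$ be the set of data matrices that give the observed outcome.

Put $\mathbf v_{k,k'}=\mathbf 1_{\mathcal C_k}/|\mathcal C_k|-\mathbf 1_{\mathcal C_{k'}}/|\mathcal C_{k'}|$. For nonempty $\mathcal V$, let $P$ be the orthogonal projection onto $\operatorname{span}\{\mathbf v_{k,k'}:(k,k')\in\mathcal V\}$. Then (1) says that $P\mu=0$. Define
$$d=q\cdot\operatorname{rank}P,\qquad T=\|PX\|_F/\sigma,\qquad x(t)=tPX+(I-P)X.$$
The p-value of Yun and He is the upper tail of a truncated $\chi_d$ distribution. With $\mathcal S=\{t>0:x(t)\in A\}$, it can be written as
$$p_\sigma=\frac{\int_{\mathcal S\cap(1,\infty)}t^{d-1}e^{-T^2t^2/2}\,dt}{\int_{\mathcal S}t^{d-1}e^{-T^2t^2/2}\,dt}. \tag{4}$$
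Their Theorem 1 states that, under (1) and $\mathcal M(\sigma,0)$, $p_\sigma$ is uniform given $\mathcal C(X)$.

The description of $A$ is due to Chen and Witten (2023). Given the outcome, each center is $x^\top\mathbf w$ for a known probability vector $\mathbf w$. Row $i$ prefers its assigned center $x^\top\mathbf w$ to another center $x^\top\mathbf w'$ when
$$\ell(x):=\|x^\top\mathbf b\|_2-\|x^\top\mathbf a\|_2+c\ \ge 0, \tag{5}$$
with $\mathbf a=\mathbf e_i-\mathbf w$, $\mathbf b=\mathbf e_i-\mathbf w'$, and $c=0$. We have $\|\mathbf a\|_1,\|\mathbf b\|_1\le2$. Also $\mathbf a\ne\pm\mathbf b$, because $\mathbf w$ and $\mathbf w'$ have disjoint supports.

Let $g=\frac14\min_\ell\ell$, where the minimum runs over all $n(K-1)(J+1)$ comparisons. The $\ell_1$ bounds and induction over the steps give
$$|g(x)-g(y)|\le\|x-y\|,\qquad \{g>0\}\subseteq A\subseteq\{g\ge0\}. \tag{6}$$

## 3 Proposed test for $H_{0,\mathcal V}$ with pre-specified $\mathcal V$

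### 3.1 Baseline approaches

One could keep $p_\sigma$ and use a conservative value of $\sigma$. This fails even when a single variance is slightly smaller than the others.

**Proposition 2.** *Let $n=4$, $q=1$, $K=3$, $J\ge2$, and $\mathcal V=\{(1,2)\}$. Let the noise be independent Gaussian with variances $(1,1-\eta,1,1)$, where $0<\eta<1$. There is an outcome $A$ such that, for every $\alpha\in(0,1)$ and every value $\sigma>0$ used in (4),*
$$\sup_{\mu:\,P\mu=0}\mathbb P(p_\sigma\le\alpha\mid X\in A)=1.$$

The outcome is rare under the means that we construct, but selective validity is a guarantee for every outcome.

One could instead look for a test that relies only on light tails. Proposition 3 shows that such a test has no power.

**Proposition 3.** *Let $\mathcal V=\{(k,k')\}$ and $s>0$, and fix an outcome $A$ with $|\mathcal C_k|+|\mathcal C_{k'}|\ge q+2$. Let $\phi:\mathbb R^{n\times q}\to[0,1]$ be a test. Suppose that $\mathbb E[\phi(X)\mid X\in A]\le\alpha$ whenever (1) holds, $\mathbb P(X\in A)>0$, and the rows of $\varepsilon$ are independent and centered, have densities, and satisfy $\mathbb E\exp(\|\varepsilon_i\|_2^2/s^2)\le2$. Then $\phi\le\alpha$ almost everywhere on $A$.*

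In particular, no distribution-free test can succeed here. Some condition on the shape of the density is needed.

### 3.2 Proposed method

Under Gaussian noise, the conditional distribution of the data along the ray $x(t)$ is known. Under general noise, we use the Stein kernel to bend the ray into a curve along which the conditional density is close to its Gaussian form. This curve yields an exactly uniform pivot, but it depends on $\mu$ and on the noise distribution. We show that it stays inside an observable tube around the ray, which lets us bound the pivot from above.

Let $M=\|PX\|$ and $\bar t=\max\{t,1/t\}$. The radius of the tube is
$$r(t)=\eta M(\bar t-1)\bar t^{\,4}. \tag{7}$$
Define the inner and outer truncation sets
$$\mathcal S^-=\{0<t<1:g(x(t))>r(t)\},\qquad\mathcal S^+=\{t>1:g(x(t))\ge-r(t)\}. \tag{8}$$
Put $\omega=1+\eta$ for $t<1$ and $\omega=1-\eta$ for $t\ge1$, and define
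$$w(t)=t^{(1+\eta)d-1}\exp\Big(-T^2\,\frac{t^{2\omega}-1}{2\omega}\Big). \tag{9}$$
The fraction is read as $\log t$ when $\omega=0$. The proposed p-value is
$$p_{\sigma,\eta}=\frac{I^+}{I^++I^-},\qquad I^\pm=\int_{\mathcal S^\pm}w(t)\,dt, \tag{10}$$
with $p_{\sigma,\eta}=1$ if $I^-=0$ or $I^+=\infty$.

**Theorem 4.** *For every $n$, $q$, and $K$, every noise distribution in $\mathcal M(\sigma,\eta)$, and every $\alpha\in(0,1)$,*
$$\mathbb P_{H_{0,\mathcal V}}\big(p_{\sigma,\eta}\le\alpha\mid\mathcal C(X)\big)\le\alpha.$$
*Furthermore, almost surely, $p_{\sigma,0}=p_\sigma$ and $p_{\sigma,\eta}$ decreases to $p_\sigma$ as $\eta\downarrow0$.*

Here and below, such an inequality is asserted for every $\mu$ and every outcome of positive probability at which the null hypothesis is true. It remains to compute the truncation sets.

**Proposition 5.** *Let $\eta>0$, and suppose $g$ is built from $N$ inequalities (5). Then $\mathcal S^-$ and $\mathcal S^+$ are unions of $O(N)$ intervals. Their endpoints, other than $0$, $1$, and $\infty$, are roots of $2N$ explicit nonzero polynomials of degree at most $24$.*

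On each interval, the substitution $y=t^{2\omega}$ turns the integral of $w$ into an incomplete gamma integral. When $\omega=0$, $w$ is a power of $t$. Hence no sampling is needed.

**Remark 1.** Since $p_{\sigma,\eta}$ is nondecreasing in $\eta$, one can report the range of $\eta$ for which a rejection stands. This is a sensitivity analysis in the spirit of Rosenbaum (2002).

**Remark 2.** Shiraishi et al. (2023), extending a computational device used by Chen and Witten (2023) among others, bound Gaussian selective p-values when the truncation set is only partly known. The ratio (10) uses the same monotonicity. Distances to a selection boundary appear in the approximate Gaussian theory of Terada and Shimodaira (2017). The new ingredients here are the pivot generated by the Stein kernel and the bounds (7) and (9).

## 4 Proposed test for $H_{0,\mathcal V}$ with data-dependent choice of $\mathcal V$

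Yun and He consider three rules for choosing $\mathcal V$:

- take a fixed number of the farthest pairs of centers;
- take a fixed number of the closest pairs;
- take the pairs whose distance lies on one side of a threshold.

The first two rules add inequalities (5) in which $\mathbf a$ and $\mathbf b$ are the contrast vectors of different pairs and $c=0$. The third adds inequalities in which one of $\mathbf a,\mathbf b$ is a contrast vector, the other is zero, and $\pm c$ is the threshold. We now let $A$ fix both $\mathcal C(X)$ and $\mathcal V(X)$, and we include these inequalities in $g$. Then (6) and Proposition 5 still hold. Validity needs only (6).

**Theorem 6.** *Let $(\mathcal C(X),\mathcal V(X))$ be produced by any measurable rule with finitely many outcomes. For each outcome, let $g$ be any function satisfying (6). Then, over $\mathcal M(\sigma,\eta)$,*
$$\mathbb P_{H_{0,\mathcal V}}\big(p_{\sigma,\eta}\le\alpha\mid\mathcal C(X),\mathcal V(X)\big)\le\alpha.$$
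*For $K$-means with any of the three rules and the function $g$ above, almost surely, $p_{\sigma,0}$ is the p-value of Yun and He (2024, Theorem 3) and $p_{\sigma,\eta}\downarrow p_{\sigma,0}$ as $\eta\downarrow0$.*

The signed distance to the boundary of $A$ satisfies (6). Hence the theorem applies to any clustering algorithm, although $g$ may then be hard to compute.

## 5 Unknown variance

### 5.1 Existing methods

Following Yun and Barber (2023), Yun and He test the stronger hypothesis
$$H^*_{0,\mathcal V}:\quad\mu_i=\mu_{i'}\ \text{ for all }i,i'\in\mathcal C_k\cup\mathcal C_{k'}\text{ and }(k,k')\in\mathcal V.$$
Let $P_1$ be the projection that subtracts the cluster average from each row in a tested cluster and sets the other rows to zero. Then $PP_1=0$, and $H^*_{0,\mathcal V}$ implies $P\mu=P_1\mu=0$. Assume $d^*=q\cdot\operatorname{rank}P_1\ge1$, and put
$$B=\frac{\|PX\|_F^2}{\|PX\|_F^2+\|P_1X\|_F^2},\qquad x^*(t)=\frac{tPX+P_1X}{\sqrt{1-B+Bt^2}}+(I-P-P_1)X.$$
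Their truncated $F_{d,d^*}$ p-value is the ratio (4), with the curve $x^*(t)$ and the integrand $t^{d-1}(1-B+Bt^2)^{-(d+d^*)/2}$.

### 5.2 Proposed test for $H^*_{0,\mathcal V}$

Let $\eta<1$ and $d_\eta=(1+\eta)d+(1-\eta)d^*$. Define $p^*_\eta$ by (7), (8), and (10), using the curve $x^*(t)$ together with
$$M=\max\{\|PX\|,\|P_1X\|\},\qquad w(t)=t^{(1+\eta)d+\eta-1}\,(1-B+Bt^{2\omega})^{-d_\eta/(2\omega)}. \tag{11}$$
This p-value does not involve $\sigma$.

**Theorem 7.** *For any rule and any $g$ as in Theorem 6, and every noise distribution in $\bigcup_{\sigma>0}\mathcal M(\sigma,\eta)$,*
$$\mathbb P_{H^*_{0,\mathcal V}}\big(p^*_\eta\le\alpha\mid\mathcal C(X),\mathcal V(X)\big)\le\alpha.$$
*For $K$-means, with $\mathcal V$ and $g$ as in Section 3 or the three rules of Section 4, almost surely, $p_0^*$ is the p-value of Yun and He (2024, Theorems 5 and 7) and $p_\eta^*\downarrow p_0^*$ as $\eta\downarrow0$. Proposition 5 holds with $24$ replaced by an absolute constant.*

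Chen and Gao (2026) place no bound on the covariance, but they require Gaussian rows that share it. Neither their result nor Theorem 7 contains the other.

## 6 Power

**Theorem 8.** *Consider $K$-means, with $g$ built from (5), and let $\eta\in[0,1]$.*

*(a) If $g(X)>0$ and $T^2\ge6d$, then*
$$p_{\sigma,\eta}\le\exp\Big(-T^2\min\Big\{\frac1{30},\frac{g(X)}{9M}\Big\}\Big).$$
*For $\eta<1$, the same bound holds for $p^*_\eta$ with $d_\eta B$ in place of $T^2$ and $M$ as in (11), provided $g(X)>0$ and $d_\eta B\ge6d+3$.*

*(b) Use the norm $\|\cdot\|_{2,\infty}$ and a pre-specified $\mathcal V$. Suppose the rows of $\mu$ take $K$ values that are at least $\delta$ apart, each at least $n_0$ times, and that one initial center is taken from each group. If $n_0\delta^2\ge22d\sigma^2$, then on the event $\|\varepsilon\|_{2,\infty}\le\delta/8$,*
$$p_{\sigma,\eta}\le\exp\Big(-\frac{n_0\delta^2}{140\,\sigma^2}\Big).$$

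*(c) Fix any matrix $\mu^0$, any noise density, and any initialization, and let $X=\delta\mu^0+\varepsilon$. Let $\mathcal V$ be pre-specified or chosen by one of the three rules. Then*
$$\mathbb P\big(H_{0,\mathcal V}\text{ is false and }p_{\sigma,\eta}>\alpha\big)\to0\qquad\text{as }\delta\to\infty.$$

For two clusters of equal size, the exponent in (b) has the order of $T^2$. This is also the order obtained by the $\chi_d$ test that ignores selection. Part (c) allows $K$-means to split or merge true clusters.

## 7 Discussion

The selective guarantees of Yun and He extend to a nonparametric neighborhood of their model, and the Gaussian tests are recovered exactly at its center. The method has limitations. The analyst must specify $\eta$, the tests may be conservative when $\eta>0$, and heavy-tailed noise is not covered. We have not optimized the constants or studied the tests by simulation. Finding the narrowest valid tube is a natural next step.

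## References

Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

Chen, Y. T. and Witten, D. M. (2023). Selective inference for k-means clustering. *J. Mach. Learn. Res.* 24(152).

Dharamshi, A., Zou, R. and Witten, D. (2026). Testing hypotheses via orthogonalization. arXiv:2606.29732.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* 47.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.* 119.

González-Delgado, J., Deronzier, M., Cortés, J. and Neuvial, P. (2023). Post-clustering inference under dependence. arXiv:2310.11822.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25.

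Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. *J. Mach. Learn. Res.* 25.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Shiraishi, T., Miwa, D., Duy, V. N. L. and Takeuchi, I. (2023). Bounded p-values in parametric programming-based selective inference. arXiv:2307.11351.

Stein, C. (1986). *Approximate Computation of Expectations*. IMS.

Terada, Y. and Shimodaira, H. (2017). Selective inference for the problem of regions via multiscale bootstrap. arXiv:1711.00949.

Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. *Scand. J. Statist.* 44.

Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. *Ann. Statist.* 46.

Yun, Y. and Barber, R. F. (2023). Selective inference for clustering with unknown variance. *Electron. J. Statist.* 17.

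Yun, Y. and He, Y. (2024). Selective inference for multiple pairs of clusters after K-means clustering. arXiv:2405.16379.

## A Appendix

### A.1 Proofs of Theorems 4, 6, and 7

Fix an outcome, so that $A$, $g$, $P$, and $P_1$ are deterministic. Fix $\mu$ satisfying its null hypothesis. After rescaling the data, $A$, and $g$, we may take $\sigma=1$. The p-value is a Borel function $p$ of the data, and we must show that
$$\mathbb P(X\in A,\ p(X)\le\alpha)\le\alpha\,\mathbb P(X\in A). \tag{12}$$
We first state and prove four lemmas.

**Lemma 9.** *It suffices to prove (12) when the noise density is smooth and positive, and $\Delta$ is smooth and satisfies (3) with a constant $\eta'\le\eta$ such that $\eta'<1$.*

*Proof.* For $0<b<1$, let $\varepsilon_b=\sqrt{1-b}\,\varepsilon+\sqrt b\,G$, where $G$ is an independent standard Gaussian. Write $\varphi_b$ for the $\mathcal N(0,bI)$ density. Then $\varepsilon_b$ has the smooth positive density $f_b(z)=\mathbb E\varphi_b(z-\sqrt{1-b}\,\varepsilon)$. Applying (2) to $\varepsilon$ and to $G$ gives
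$$\mathbb E[\langle\theta,\varepsilon_b\rangle h(\varepsilon_b)]=\mathbb E\big\langle\big(I+(1-b)\Delta(\varepsilon)\big)\theta,\nabla h(\varepsilon_b)\big\rangle.$$
Conditioning on $\varepsilon_b$ shows that it has the Stein kernel $I+\Delta_b$, where
$$\Delta_b(z)=(1-b)\,\mathbb E\big[\Delta(\varepsilon)\varphi_b(z-\sqrt{1-b}\,\varepsilon)\big]/f_b(z).$$
This function is smooth, and by convexity it satisfies (3) with constant $(1-b)\eta$. Since $\varepsilon$ has a density, $\varepsilon_b\to\varepsilon$ in total variation as $b\to0$. The sets in (12) do not depend on $b$, so the inequality passes to the limit. ∎

Assume these properties from now on. Let $f$ be the density of $X$, and write $\tau=I+\Delta$ for the kernel evaluated at $x-\mu$. Integration by parts in (2) gives $\operatorname{div}(f\tau\theta)=-\langle\theta,x-\mu\rangle f$ for constant $\theta$. By the product rule, every smooth vector field $V$ satisfies
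$$\kappa:=\frac{\operatorname{div}(f\tau V)}{f}=\operatorname{tr}(DV\,\tau)-\langle V,x-\mu\rangle. \tag{13}$$

We treat the two tests together.

- **Known variance.** Set $P_1=0$, $\beta=0$, $\Omega=\{Px\ne0\}$, and $\Lambda(x)=\log\|Px\|_F$.
- **Unknown variance.** Set $\Omega=\{Px\ne0,\ P_1x\ne0\}$, $\Lambda(x)=\log(\|Px\|_F/\|P_1x\|_F)$, and $\beta=e^{2\Lambda}/(1+e^{2\Lambda})$. Thus $\beta(X)=B$. Write $x(t)$ for $x^*(t)$.

In both cases the complement of $\Omega$ is a null set. Put $\Pi=P+P_1$ and
$$V(x)=(1-\beta(x))Px-\beta(x)P_1x.$$
Differentiation shows that $\nabla\Lambda=V/\|V\|_F^2$, and that $s\mapsto x(e^s)$ is the integral curve of $V$ through $X$.

Let $\Phi_s$ be the flow of the field $\tau V$. Along this flow,
$$\frac{d\Lambda}{ds}=\frac{\langle V,\tau V\rangle}{\|V\|_F^2}\in[1-\eta',1+\eta']. \tag{14}$$
Also $\|\tau V\|_F\le2\|\Pi x\|_F$, so $\log\|\Pi x\|_F$ changes at rate at most $2$. On bounded time intervals, a trajectory therefore stays in a compact subset of $\Omega$. Hence $\Phi_s$ is defined for all real $s$. Put
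$$\rho_x(s)=\exp\int_0^s\kappa(\Phi_ux)\,du,\qquad\tilde p(x)=\frac{\int_0^\infty\mathbf 1_A(\Phi_sx)\rho_x(s)\,ds}{\int_{-\infty}^\infty\mathbf 1_A(\Phi_sx)\rho_x(s)\,ds}.$$

**Lemma 10.** *Given $X\in A$, the variable $\tilde p(X)$ is almost surely well defined and is uniform on $(0,1)$.*

*Proof.* By (14), each trajectory crosses the hypersurface $\Gamma=\{\Lambda=0\}$ exactly once, and does so transversally. Hence $(s,z)\mapsto\Phi_sz$ is a diffeomorphism from $\mathbb R\times\Gamma$ onto $\Omega$. Since $\partial_s\Phi_sz=D\Phi_s(z)\,(\tau V)(z)$, its Jacobian is $j(z)\det D\Phi_s(z)$, where $j(z)>0$ is the normal component of $\tau V$ at $z$.

Liouville's formula gives $f(\Phi_sz)\det D\Phi_s(z)=f(z)\rho_z(s)$. Write $X=\Phi_SZ$ with $Z\in\Gamma$. Then $(S,Z)$ has density $f(z)j(z)\rho_z(s)$ with respect to the product of Lebesgue and surface measure. Given $Z=z$ and $X\in A$, the density of $S$ is therefore proportional to $\mathbf 1_A(\Phi_sz)\rho_z(s)$.

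Finally, $\rho_{\Phi_uz}(s)=\rho_z(u+s)/\rho_z(u)$. Thus $\tilde p(X)$ is the survival function of this continuous conditional distribution, evaluated at $S$. ∎

**Lemma 11.** *We have $\rho_X(s)\le e^sw(e^s)$ for $s>0$, and $\rho_X(s)\ge e^sw(e^s)$ for $s<0$.*

*Proof.* The null hypothesis gives $\langle V,\mu\rangle=0$. As operators on $\mathbb R^{n\times q}$, the projections $P$ and $P_1$ have ranks $d$ and $d^*$. For known variance, $DV=P$, so (3) and (13) give
$$\kappa\le(1+\eta)d-e^{2\Lambda}.$$

For unknown variance, we have $\langle V,x\rangle=\langle V,\Pi x\rangle=0$ and
$$DV=(1-\beta)P-\beta P_1-(\Pi x)(\nabla\beta)^\top,\qquad\nabla\beta=\frac{2V}{\|\Pi x\|_F^2}.$$
Since $\|V\|_F^2=\beta(1-\beta)\|\Pi x\|_F^2$,
$$|\langle\nabla\beta,\tau\Pi x\rangle|=|\langle\nabla\beta,\Delta\Pi x\rangle|\le2\eta\sqrt{\beta(1-\beta)}\le\eta.$$
It follows that
$$\kappa\le(1-\beta)(1+\eta)d-\beta(1-\eta)d^*+\eta=(1+\eta)d+\eta-d_\eta\beta.$$

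In both cases the bound has the form $\kappa\le k_\eta(\Lambda)$, where $k_\eta(\Lambda)$ decreases in $\Lambda$ and increases in $\eta$. By (14), $\Lambda(\Phi_sX)\ge\Lambda(X)+s-\eta|s|$ for every $s$. Hence
$$\kappa(\Phi_sX)\le\bar\kappa(s):=k_\eta\big(\Lambda(X)+s-\eta|s|\big). \tag{15}$$
Since $s-\eta|s|=\omega s$, direct integration gives
$$\exp\int_0^s\bar\kappa(u)\,du=e^sw(e^s), \tag{16}$$
with $w$ as in (9) or (11). Integrating (15) from $0$ to $s$ proves both inequalities. ∎

**Lemma 12.** *For every real $s$, $\|\Phi_sX-x(e^s)\|\le r(e^s)$.*

*Proof.* View $\mathcal V$ as the edge set of a graph on the clusters. The range of $P$ consists of the vectors that are constant on each cluster and sum to zero over the observations in each connected component. Thus row $i$ of $Pz$ is the average of $z$ over the cluster of $i$, minus its average over the component of $i$. Each row of $P_1z$ is also a difference of two averages of rows. Hence $P$ and $P_1$ have operator norm at most $2$ for either choice of $\|\cdot\|$.

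Write $\gamma=\Phi_sX$, $Y=P\gamma$, $W=P_1\gamma$, and $\beta=\beta(\gamma)$. Use the subscript $0$ for the same quantities along $\gamma_0=x(e^s)$. Then
$$Y'=(1-\beta)Y+P\Delta V,\qquad W'=-\beta W+P_1\Delta V,$$
and $Y_0,W_0$ satisfy these equations with $\beta_0$ in place of $\beta$ and with $\Delta=0$.

Let $m=\max\{\|Y\|,\|W\|\}$. Since $\|V\|\le m$, both derivatives have norm at most $3m$. Grönwall's inequality gives $m\le Me^{3|s|}$. By (14), $|\Lambda(\gamma)-\Lambda(\gamma_0)|\le\eta|s|$. Since $|d\beta/d\Lambda|\le1/2$, we obtain $|\beta-\beta_0|\le\eta|s|/2$.

Let $\zeta=\max\{\|Y-Y_0\|,\|W-W_0\|\}$. The derivatives of both differences have norm at most
$$\zeta+|\beta-\beta_0|\,m+2\eta m\ \le\ \zeta+2\eta Me^{4|s|}.$$
A second use of Grönwall's inequality gives $\zeta\le2\eta M|s|e^{4|s|}$. Finally,
$$\gamma'-\gamma_0'=(1-\beta_0)(Y-Y_0)-\beta_0(W-W_0)+(\beta_0-\beta)(Y+W)+\Delta V,$$
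so
$$\|\gamma'-\gamma_0'\|\le\zeta+\eta(|s|+1)m\le\eta M(1+4|s|)e^{4|s|}.$$
Integration gives $\|\gamma-\gamma_0\|\le\eta M|s|e^{4|s|}$. This is at most $r(e^s)$, because $|s|\le e^{|s|}-1$. ∎

**Validity.** By Lemma 12 and (6), if $e^s\in\mathcal S^-$, then $g(\Phi_sX)>0$ and so $\Phi_sX\in A$. Likewise, if $s>0$ and $\Phi_sX\in A$, then $e^s\in\mathcal S^+$. Lemma 11 and the substitution $t=e^s$ now give
$$\int_0^\infty\mathbf 1_A(\Phi_sX)\rho_X(s)\,ds\le I^+,\qquad\int_{-\infty}^0\mathbf 1_A(\Phi_sX)\rho_X(s)\,ds\ge I^-.$$
Therefore $p(X)\ge\tilde p(X)$, and Lemma 10 proves (12). The argument used no property of the selection rule other than (6). This establishes validity in all three theorems.

**The case $\eta=0$.** Consider an inequality (5). If $c=0$, the zeros of $\ell$ are zeros of the polynomial $\|x^\top\mathbf b\|_2^2-\|x^\top\mathbf a\|_2^2$. If $\mathbf a$ or $\mathbf b$ vanishes, they are zeros of $\|x^\top(\mathbf a+\mathbf b)\|_2^2-c^2$. These polynomials are nonzero because $\mathbf a\ne\pm\mathbf b$, so almost surely they do not vanish at $X$. They then have only isolated zeros along the analytic curve $x(t)$.

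Hence, almost surely on $A$, $g(X)>0$ and $g(x(t))\ne0$ for almost every $t$. At $\eta=0$, it follows that $I^->0$ and that $\mathcal S^-\cup\mathcal S^+$ equals $\{t:x(t)\in A\}$ up to a null set. The weight $w$ is proportional to the Gaussian integrand of Section 2 or 5.1. So the p-values agree with those of Yun and He.

**The limit $\eta\downarrow0$.** As $\eta$ decreases, so do $r$ and $\bar\kappa$. By (16), $\mathbf 1_{\mathcal S^-}w$ increases and $\mathbf 1_{\mathcal S^+}w$ decreases, each to its value at $\eta=0$. Both weights (9) and (11) are integrable when $\eta\le1/3$. Monotone and dominated convergence complete the proof. The computational claim of Theorem 7 is proved in Section A.5. ∎

### A.2 Proof of Proposition 1

It suffices to give each admissible vector a symmetric kernel with $\sigma_-^2I\preceq\tau\preceq\sigma_+^2I$, since then $\|\tau/\sigma^2-I\|_{\mathrm{op}}\le\eta$. For independent rows, conditioning on the other rows shows that the block diagonal matrix of row kernels is a kernel of $\varepsilon$. It satisfies (3) in both norms.

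(a) Let $\Sigma$ be the possibly random covariance. Gaussian integration by parts gives the kernel $\mathbb E[\Sigma\mid\varepsilon]$.

(b) Rescale so that $\sigma_-=1$. Let $\varphi$ be the density of $G$, and let $U$ be an independent uniform variable on $(0,1)$. Since $\mathbb E\xi=0$,
$$\mathbb E[\langle\theta,\xi\rangle h(G+\xi)]=\mathbb E\big[\langle\theta,\xi\rangle\{h(G+\xi)-h(G)\}\big]=\mathbb E\langle\xi\xi^\top\theta,\nabla h(G+U\xi)\rangle.$$
Hence
$$\tau(z)=I+\frac{\mathbb E[\xi\xi^\top\varphi(z-U\xi)]}{\mathbb E\varphi(z-\xi)}$$
is a kernel. Put $L=\mathbb Ee^{\langle z,\xi\rangle}\ge1$. Jensen's inequality gives $\mathbb E\varphi(z-U\xi)\le\varphi(z)\,\mathbb EL^U\le\varphi(z)L$. Also $\mathbb E\varphi(z-\xi)\ge e^{-R^2/2}\varphi(z)L$. Thus $0\preceq\tau-I\preceq R^2e^{R^2/2}I$.

(c) Fathi (2019, Corollary 2.4) proves that a centered density with $-\nabla^2\log f\succeq\lambda I$ has a symmetric positive semidefinite Stein kernel of operator norm at most $1/\lambda$. Take $\lambda=\sigma_+^{-2}$.

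(d) By Fubini's theorem, each coordinate has the classical kernel $\int_z^\infty uf(u)\,du/f(z)$, which we set to $\sigma^2$ where $f=0$. Place these kernels on the diagonal. ∎

### A.3 Proof of Proposition 2

Start from rows $1,2,3$. Let $A$ be the outcome with clusters $(\{1\},\{2\},\{3,4\})$ at initialization and $(\{1\},\{2,3\},\{4\})$ at every later step. Put
$$R=X_3-X_2,\qquad W=(X_2+X_3)/2-X_1.$$
Fix the first three observations without ties, and let $X_4$ be sufficiently large. The first three assignment steps then require, in turn,
$$X_3>\max(X_1,X_2),\qquad X_2>X_1,\qquad X_2-X_1>R/2.$$
Later steps repeat the third. These conditions are also sufficient, and together they say that $0<R<W$.

Take $\mu=(0,\lambda/2,-\lambda/2,L)^\top$, which satisfies the null hypothesis, and first let $L\to\infty$. Almost surely, $\mathbf 1_A(X)\to\mathbf 1\{0<R<W\}$. Along $x(t)$, the values $R$ and $X_4$ are fixed and $W$ becomes $tW$. On $\{0<R<W\}$, dominated convergence in (4) therefore gives
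$$p_\sigma\to p_\infty:=\frac{\Psi(W/c)}{\Psi(R/c)},\qquad c=\sigma\sqrt{3/2},$$
where $\Psi$ is the standard normal upper tail. By Fatou's lemma,
$$\liminf_{L\to\infty}\mathbb P(p_\sigma\le\alpha\mid X\in A)\ge\mathbb P(R<W,\ p_\infty<\alpha\mid R>0).$$

Now $R\sim\mathcal N(-\lambda,2-\eta)$, $\mathbb EW=0$, and $\operatorname{Cov}(W,R)=\eta/2$. Thus
$$W=\frac{\eta}{2(2-\eta)}(R+\lambda)+W_0,$$
where $W_0$ is independent of $R$ and its distribution does not depend on $\lambda$. Let $\lambda\to\infty$. Given $R>0$, we have $R\to0$ and $W\to\infty$ in probability. Hence $p_\infty\to0$, and the lower bound tends to one. ∎

### A.4 Proof of Proposition 3

Let $\mathcal D$ be the set of matrices $x$ for which some unit vector $u$ satisfies
$$\max_{i\in\mathcal C_k}\langle u,x_i\rangle\le\min_{i\in\mathcal C_{k'}}\langle u,x_i\rangle.$$
This set is closed, by compactness of the sphere. It contains $\{g>0\}$, because the last assignment step separates the two clusters by a bisecting hyperplane. By Section A.1, $\{g=0\}$ is a null set, and hence so is $A\setminus\mathcal D$.

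Almost every $x\in A$ satisfies $g(x)>0$, is a Lebesgue point of $\phi$, and has no $q+1$ rows on a common hyperplane. Fix such an $x$. Form $z$ by changing one row in $\mathcal C_k$ so that the two cluster averages coincide. If $z$ belonged to $\mathcal D$, equality of the averages would force all rows of both clusters onto one hyperplane. At least $q+1$ of those rows are unchanged, so $z\notin\mathcal D$.

Let $b$ be Bernoulli with mean $\pi$, and let $\xi$ be independent and uniform on $[-\rho,\rho]^{n\times q}$. Define
$$X=z+\frac{b-\pi}{1-\pi}(x-z)+\xi.$$
Its mean $z$ satisfies (1). Its rows have densities, and they are independent because $x-z$ has only one nonzero row. For all sufficiently small $\pi$ and $\rho$:

- the exponential moment condition holds;
- $X\notin\mathcal D$ when $b=0$;
- $X=x+\xi\in A$ when $b=1$.

Thus the distribution of $X$ given $X\in A$ is that of $x+\xi$, and so $\mathbb E\phi(x+\xi)\le\alpha$. Letting $\rho\to0$ gives $\phi(x)\le\alpha$. ∎

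### A.5 Proof of Proposition 5

By continuity, membership in $\mathcal S^-$ can change only where some $\ell(x(t))=4r(t)$. Membership in $\mathcal S^+$ can change only where some $\ell(x(t))=-4r(t)$. Put $Q_{\mathbf a}=\|x(t)^\top\mathbf a\|_2^2$ and $Q_{\mathbf b}=\|x(t)^\top\mathbf b\|_2^2$, and let $y=\pm4r(t)-c$ with the corresponding sign. Squaring twice gives
$$G(t):=(Q_{\mathbf b}-Q_{\mathbf a}-y^2)^2-4y^2Q_{\mathbf a}=0.$$
The functions $Q_{\mathbf a}$ and $Q_{\mathbf b}$ are polynomials of degree at most two. For $t>1$, $G$ is a polynomial of degree $20$ with leading coefficient $(4\eta M)^4>0$. For $t<1$, $t^{20}G$ is a polynomial of degree at most $24$ with constant term $(4\eta M)^4$. Checking (8) at one point between consecutive roots determines both sets up to their endpoints.

For the curve $x^*(t)$, the function $G$ is rational in $t$ and $z=\sqrt{1-B+Bt^2}$ on each side of $t=1$. The product $G(t,z)G(t,-z)$ is then a rational function of $t$ of bounded degree. For either sign of $z$, the functions $Q_{\mathbf a}$ and $Q_{\mathbf b}$ stay bounded, while $|y|\to\infty$ as $t\to0$ or $t\to\infty$. So the product is nonzero, and its numerator is the required polynomial. ∎

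### A.6 Proof of Theorem 8

(a) Let $h=\min\{1/10,\ g(X)/(3M)\}$. Along the integral curve of $V$, we have $\|V\|\le Me^{|s|}$. Hence, for $-h<s<0$,
$$\|x(e^s)-X\|+r(e^s)\le M|s|\big(e^{|s|}+e^{5|s|}\big)<3Mh\le g(X).$$
By (6), $(e^{-h},1)\subseteq\mathcal S^-$.

For $s>-h$, we have $s-\eta|s|\ge-1/5$. Since $e^{-2/5}>2/3$, the definition (15) gives
$$\bar\kappa(s)\le2d-\tfrac23T^2\quad\text{(known variance)},\qquad\bar\kappa(s)\le2d+1-\tfrac23d_\eta B\quad\text{(unknown variance)}.$$
Thus $\bar\kappa\le-\lambda$ on $(-h,\infty)$, with $\lambda=T^2/3$ or $\lambda=d_\eta B/3$, respectively. By (16), $I^+\le1/\lambda$ and $I^-\ge(e^{\lambda h}-1)/\lambda$. The p-value is therefore at most $e^{-\lambda h}$, which is the stated bound.

(b) By induction over the steps, each center lies within $\delta/8$ of a different true mean. Each row is then within $\delta/4$ of its own center and at least $3\delta/4$ from the others. So every step returns the true partition, and $g(X)\ge\delta/8$.

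For any $(k,k')\in\mathcal V$,
$$\|PX\|_F^2\ge\frac{\|X^\top\mathbf v_{k,k'}\|_2^2}{\|\mathbf v_{k,k'}\|_2^2}\ge\frac{9n_0\delta^2}{32}.$$
This gives $T^2\ge6d$ and $T^2/30\ge n_0\delta^2/(140\sigma^2)$. Each row of $PX$ is repeated at least $n_0$ times, so $M\le\|PX\|_F/\sqrt{n_0}$. Consequently,
$$\frac{T^2g(X)}{9M}\ge\frac{\sqrt{n_0}\,\|PX\|_F\,\delta}{72\,\sigma^2}\ge\frac{n_0\delta^2}{140\,\sigma^2}.$$
Now apply (a).

(c) There are finitely many outcomes, so fix one with $P\mu^0\ne0$. We claim that each $\ell(X)$ in (5) almost surely has a nonzero limit in $[-\infty,\infty]$. Put $u_a=(\mu^0)^\top\mathbf a$ and $u_b=(\mu^0)^\top\mathbf b$.

- If $\|u_a\|_2\ne\|u_b\|_2$, the limit is infinite.
- If $u_a=u_b=0$, the limit is $\ell(\varepsilon)$, which is almost surely nonzero.
- If $\|u_a\|_2=\|u_b\|_2>0$, the limit is $\langle\mathbf bu_b^\top-\mathbf au_a^\top,\varepsilon\rangle/\|u_a\|_2+c$. The matrix in this inner product is nonzero because $\mathbf a\ne\pm\mathbf b$. So the limit is again almost surely nonzero.

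If some limit is negative, then $X\notin A$ for all large $\delta$. Otherwise $\liminf g(X)>0$. In that case $T^2$ has order $\delta^2$ and $M$ has order $\delta$, so (a) gives $p_{\sigma,\eta}\to0$. Hence $\mathbf 1\{X\in A,\ p_{\sigma,\eta}>\alpha\}\to0$ almost surely. Taking expectations and summing over the outcomes completes the proof. ∎
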